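# Multilevel Continual Resolving for Near-Optimal Online Strategy Computation in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm needs a strategy only in the part of the game that is actually played, so it should require much less computation than an offline solver. The guarantee for Monte Carlo Continual Resolving (MCCR) shows no such advantage. Its $O(T^{-1/2})$ exploitability bound grows at least linearly with the number of terminal histories, and it assumes exact counterfactual values.

We present Multilevel Continual Resolving (MLCR), which needs neither exact values nor an evaluation function. When the depth of the public tree and the size of the public states are bounded, its exploitability with $T$ operations per match is $\tilde O(\sqrt{K/T})$. Here $K$ counts the public action sequences that remain once the public chance outcomes are fixed. The number of these outcomes enters only polylogarithmically. We prove that this rate is optimal up to logarithmic factors, and that MCCR can be exponentially slower.

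## 1 Introduction

An offline solver prepares a response to every card that might be dealt, whereas an online algorithm can wait and see the card. When the state is observable, sparse sampling turns this difference into a running time independent of the number of chance outcomes [10]. With imperfect information, the responses to different outcomes must be coordinated, and combining individually correct responses can give a highly exploitable strategy [9].

Continual resolving (CR) [2, 3] coordinates them by passing down a vector of the opponent's counterfactual values. Šustr, Kovařík and Lisý [1] extended CR to general extensive-form games and combined it with Monte Carlo CFR. Their main theorem states that, with probability at least $(1-p)^{N+1}$, the resulting algorithm MCCR satisfies

$$
\mathrm{expl}_i(\sigma)\le\Big(\sqrt{2/p}+1\Big)|\mathcal I_i|\,\frac{\Delta\sqrt{A_i}}{\delta}\left(\frac{2}{\sqrt{T_0}}+\frac{2N-1}{\sqrt{T_R}}\right).\tag{1}
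$$

Here $T_0$ and $T_R$ count the iterations in pre-play and in each of the $N$ resolvings, $\Delta$ is the utility range, and $A_i$ is the branching factor. The number $\delta$ is the smallest sampling probability of a terminal history, so $\delta\le1/|\mathcal Z|$ and the bound is trivial for $T_0\le|\mathcal Z|^2$. The theorem also assumes that counterfactual values are computed exactly.

Later work improved the sampling solvers considerably [4, 5, 6]. Up to logarithms and the dependence on the horizon, $X/\epsilon^2$ trajectories are necessary and sufficient offline, where $X$ is the number of information set–action pairs [6]. However, $X$ still counts every public chance outcome separately. The guarantees of DeepStack, ReBeL and Student of Games [2, 7, 8] depend on the accuracy of a value function supplied in advance. For the related multistage saddle-point problems, Zhang and Jaillet [11] avoid any dependence on the number of outcomes, but their bound for $d$ stages and error $O(\epsilon d)$ is $O(d\min\{e^{C/\epsilon^2},(C/\epsilon)^{2d}\})$ gradient calls.

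Multilevel Monte Carlo [12, 13] avoids such growth of the exponent for nested expectations [14] and compositional optimization [16], and has been applied to regularized planning [15]. It relies on estimates of neighboring accuracies being close to each other. The vectors passed down by CR lack this property, because two almost optimal strategies can leave the opponent with very different counterfactual values.

We therefore formulate CR so that it only asks for *scalar* values of subgames. We reveal each public outcome to the resolver one bit at a time and resolve after every bit. The counterfactual values then never have to be divided among more than two groups of outcomes, and each group can be evaluated by a multilevel estimator.

We prove that the resulting algorithm keeps the $T^{-1/2}$ rate of (1) up to logarithms, without the factors $|\mathcal I_i|$ and $1/\delta$ and without exact values. For bounded depth and bounded public states, it replaces the $X$ of the optimal offline solvers by $K$, and a lower bound shows that $K$ is the correct quantity. The price is an overhead exponential in the depth of the public tree, which we state explicitly.

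## 2 Background

We first fix the notation and recall a tool from convex optimization. Logarithms are binary unless written $\ln$, and $\|\cdot\|$ is the maximum norm.

### 2.1 Imperfect Information Games

We consider finite two-player zero-sum games with perfect recall.

- $\mathcal H$ and $\mathcal Z$ are the sets of histories and terminal histories, and $\mathcal A(h)$ is the set of actions at $h$.
- $\mathcal H_1,\mathcal H_2,\mathcal H_c$ contain the histories where Player 1, Player 2 and chance act. Chance actions have positive probability.
- $\mathcal I_i$ partitions $\mathcal H_i$ into information sets.
- The *sequence* $s_i(h)$ lists the information sets and actions of player $i$ strictly before $h$. It is constant on each $I\in\mathcal I_i$.
- $\pi_i(h)$ is the product of the probabilities of the actions of $i\in\{1,2,c\}$ leading to $h$.
- $u$ is Player 1's utility, and $u^\sigma(h)$ is its expectation when the profile $\sigma$ is played from $h$.

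The *exploitability* of $\sigma_1$ is $\mathrm{expl}_1(\sigma_1)=u^*-\min_{\sigma_2}u(\sigma_1,\sigma_2)$, where $u^*$ is the value of the game. We take Player 1's perspective, the other case being symmetric. Utilities lie in a known interval of length $\Delta$, which we rescale to $[0,1]$ wherever $\Delta$ is not displayed.

### 2.2 Convex Minimization from Inexact Values

**Lemma 2.1 (Inexact minimization).** *Let $n\ge2$, and let $P\subseteq[0,1]^n$ be a full-dimensional polytope with 0/1 vertices, given by $O(n)$ inequalities. Let $f$ be convex on $P$ with $\max f-\min f\le M$, and let $0<\eta\le M$. There is a deterministic algorithm that always stops after $\mathrm{poly}(n,\log(2M/\eta))$ operations and queries to $f$. If every answer has error at most $\eta$, it returns $z\in P$ and a number $\tilde f$ such that both $f(z)$ and $\tilde f$ are within $O(n^6\eta)$ of $\min f$.*

This is a version of the pyramid method of Nemirovski and Yudin [17], also used in [18]. We need the error to be linear in $\eta$ and the number of queries to be polylogarithmic in $1/\eta$, so Appendix A.1 proves this exact form.

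## 3 Continual Resolving from Scalar Values

In this section we describe CR with an abstract evaluator of subgames. We begin with the structure it uses.

### 3.1 Frontiers and the Public Tree

For $S\subseteq\mathcal H$, let $G(S)$ consist of the histories in $S$ and their descendants. A nonempty $S$ is a *frontier* if none of its elements is a proper prefix of another, and every information set is contained in $G(S)$ or disjoint from it. The motivating examples are the upper frontiers of public states from [1].

**Definition 3.1 (Public tree).** A *public tree* $\mathcal T$ is a finite rooted tree of frontiers with root $\{\emptyset\}$, in which the children $S'$ of each node $S$ have disjoint subgames $G(S')\subseteq G(S)$. The *local part* of $S$ is $R(S)=G(S)\setminus\bigcup_{S'}G(S')$. Each node is designated as one of two kinds.

- A *public move* of $i\in\{1,2,c\}$ has $R(S)=S\subseteq\mathcal H_i$. Its children are the sets $Sa=\{ha: h\in S,\ a\in\mathcal A(h)\}$, for $a$ in the ordered set $\mathcal A(S)=\bigcup_{h\in S}\mathcal A(h)$. If $i\ne c$, all $h\in S$ must have the same actions.
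- A *block* is unrestricted. In particular, all leaves are blocks.

Private deals, hidden actions and thick information sets may occur inside blocks. The probabilities of a public chance move may depend on the hidden history, so the outcome may be informative. Every game has a public tree, for example a single block. We use four parameters:

- $m\ge2$ bounds $3|S|$ for public moves and $|R(S)|+\sum_{S'}|S'|$ for blocks.
- $d$ bounds the number of nodes on a path from the root.
- $b\ge1$ is an integer such that every public move has at most $2^b$ actions.
- $K=K(\text{root})$, where $K(S)=1$ for leaves, $K(S)=\max_{S'}K(S')$ for public chance moves, and $K(S)=\sum_{S'}K(S')$ otherwise.

We use the real-number model, with unit cost for arithmetic, square roots and uniform random numbers. The algorithm knows the four parameters and the nodes leading to its current information set. It can move from a node to a given child and read the child's local description in time $O(m)$. At a public chance move, it can obtain the probability of an interval of actions at a given history in unit time, as it can for dice and cards. A chance move without this access is treated as a block.

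### 3.2 Ranges and Values

The *entry sequences* of player $i$ at $S$ are $Q_i(S)=\{s_i(h):h\in S\}$. By perfect recall, each information set of $i$ in $G(S)$ has a unique entry sequence, namely the part of its sequence that lies outside $G(S)$. A *range* of player $i$ is a vector in $[0,1]^{Q_i(S)}$. Put $\mu(S)=\sum_{h\in S}\pi_c(h)$. For ranges $x,y$ of the two players, define

$$
U_S(x,y;\sigma)=\sum_{h\in S}\frac{\pi_c(h)}{\mu(S)}\,x(s_1(h))\,y(s_2(h))\,u^\sigma(h),\qquad
V_S(x,y)=\max_{\sigma_1}\min_{\sigma_2}U_S(x,y;\sigma).
$$

Both quantities lie in $[0,1]$.

A range and a strategy determine a *plan* in $G(S)$. It assigns to each sequence the weight of its entry sequence times the probabilities of the subsequent actions. As in the sequence form [21], the plans form a polytope, so do the plans with a fixed range, and $U_S$ is bilinear in the two plans.

A *local plan* is the restriction of a plan to the entry sequences and the sequences ending in $R(S)$. We write $\xi$ and $\zeta$ for local plans of Players 1 and 2. They contain ranges $\xi_{S'}$ and $\zeta_{S'}$ for each child $S'$. Set

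$$
w_{S'}=\frac{\mu(S')}{\mu(S)},\qquad 
\ell_S(\xi,\zeta)=\sum_{z\in R(S)\cap\mathcal Z}\frac{\pi_c(z)}{\mu(S)}\,\xi(s_1(z))\,\zeta(s_2(z))\,u(z).
$$

Grouping the terminal histories gives

$$
U_S(x,y;\sigma)=\ell_S(\xi,\zeta)+\sum_{S'}w_{S'}U_{S'}(\xi_{S'},\zeta_{S'};\sigma).\tag{2}
$$

The following properties are known in various formalisms [7, 20]. The proofs for this section are in Appendix A.

**Lemma 3.2 (Structure of values).** *$V_S$ is concave in $x$, convex in $y$, and positively homogeneous in each. With $\xi,\zeta$ running over the local plans with ranges $x,y$,*

$$
V_S(x,y)=\max_\xi\min_\zeta\Big[\ell_S(\xi,\zeta)+\sum_{S'}w_{S'}V_{S'}(\xi_{S'},\zeta_{S'})\Big].\tag{3}
$$

### 3.3 The Resolving Step

A resolver cannot afford to assign a vector to each of $2^b$ children. We therefore replace every public move by at most $b$ public moves with at most two actions each. In each of them, the actor announces which half of the remaining interval contains his action, and he learns nothing in between. Strategies of the original and the new game correspond to each other and have the same utilities.

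Call the new public tree $\mathcal T^*$. Its paths have at most $db$ nodes, of which at most $d$ are blocks. Every node satisfies $|R(S)|+\sum_{S'}|S'|\le m$. Since $\pi_c(h)\le\mu(S)$ for all $h\in G(S)$, it also satisfies $\sum_{S'}w_{S'}\le m$.

**Definition 3.3 (Attainable target).** A vector $v\in\mathbb R^{Q_2(S)}$ is *attainable* at $(S,x)$ if $\langle v,y\rangle\le V_S(x,y)$ for every range $y$.

Up to sign and normalization, targets are the counterfactual value constraints of the resolving gadget [3]. Recursion on such vectors also underlies De Meyer's dual game [19]. The next lemma carries out one step of this recursion from inexact scalar values.

**Lemma 3.4 (Resolving from scalar values).** *Let $S\in\mathcal T^*$ and $\gamma\in(0,1/2]$, and let $v$ be attainable at $(S,x)$. There is a procedure* Resolve *that uses $\mathrm{poly}(m,\log(1/\gamma))$ operations and queries to the functions $V_{S'}$, with tolerance $\gamma/m^{O(1)}$. If all answers are within this tolerance, it returns a strategy on $R(S)$, with local plan $\xi$, and targets $v_{S'}$ attainable at $(S',\xi_{S'})$, such that*

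$$
\ell_S(\xi,\zeta)+\sum_{S'}w_{S'}\langle v_{S'},\zeta_{S'}\rangle\ \ge\ \langle v,y\rangle-2m^2\gamma\,\|x\|\,\|y\|\tag{4}
$$

*for every range $y$ and every local plan $\zeta$ with range $y$.*

### 3.4 Continual Resolving

In pre-play, we estimate $u^*=V_{\rm root}(1,1)$ within $\gamma$ and subtract $\gamma$. This gives an attainable target $v_{\rm root}\ge u^*-2\gamma$ for the range $x_{\rm root}=1$. During the match we call Algorithm 1.

> **Algorithm 1: Function Play**
>
> **Input:** an information set $I$ of Player 1. **Output:** an action.
>
> 1. Find the path in $\mathcal T^*$ from the root to the node whose local part contains $I$.
> 2. For each unresolved node $S$ on this path, from the top down:
>    - call Resolve$(S,x_S,v_S)$ to obtain $\sigma_1$ on $R(S)$ and the targets $v_{S'}$;
>    - set $x_{S'}\leftarrow\xi_{S'}$ for each child $S'$.
> 3. Return $a\sim\sigma_1(I)$.

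Resolving at $S$ does not use Player 1's private information. If we fix independent random numbers for each node, the algorithm thus follows a single strategy $\sigma_1$ defined on the whole game, although each match computes it along one path only. All our bounds concern this complete strategy.

**Theorem 3.5 (Scalar resolving bound).** *If the answers in pre-play and at all nodes of $\mathcal T^*$ are within their tolerances, then $\mathrm{expl}_1(\sigma_1)\le4db\,m^{3d+2}\gamma$.*

## 4 Multilevel Continual Resolving

MLCR is Algorithm 1 with a recursive evaluator. At blocks and at the players' public moves, the evaluator solves low-dimensional convex problems. At public chance moves, it evaluates many sampled outcomes coarsely and corrects the result using progressively fewer, more accurate evaluations.

**Lemma 4.1 (Multilevel value estimation).** *Let $S\in\mathcal T^*$, let $x,y$ be ranges, and let $\epsilon,q\in(0,1/2]$. With probability at least $1-q$, the value $V_S(x,y)$ can be estimated within $\epsilon$ using*

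$$
bK\,\big(m+d+\log(K/\epsilon)\big)^{O(d)}\,\epsilon^{-2}\log(1/q)
$$

*operations.*

Combining the evaluator with Theorem 3.5 gives our main result.

**Theorem 4.2 (MLCR bound).** *There is an absolute constant $C$ with the following property. For every game, every public tree, every $p\in(0,1)$ and every $T\ge2$, MLCR can be run with at most $T$ operations per match, including pre-play, so that with probability at least $1-p$,*

$$
\mathrm{expl}_1(\sigma_1)\le\Delta\,(m+d+\log T)^{Cd}\,\sqrt{\frac{b^5K\log(2/p)}{T}}.
$$

The proof is in Appendix A. Unlike in (1), the budget $T$ includes the computation of all values, and the dependence on $1/p$ is logarithmic. For fixed $m$ and $d$, the bound is $\tilde O(\Delta\sqrt{K/T})$, where $\tilde O$ hides factors polylogarithmic in $T$, $1/p$ and the number of actions.

### 4.1 Large Endgames

The leaves of the public tree need not be small, because an offline solver can be used in them. An *endgame* at a leaf $S$ is a game of the following form. Chance draws $h\in S$ with probability $\pi_c(h)/\mu(S)$. Player 2 sees $s_2(h)$ and may be offered an action that stops the game. If he does not stop, play continues from $h$. The utilities may be replaced by any numbers in $[0,1]$ that are computable in constant time.

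**Theorem 4.3 (MLCR with an endgame solver).** *Require of the leaves only that $|S|\le m$. Let $\kappa,\alpha\ge1$. Suppose that, in every endgame, a solver uses $\kappa\epsilon^{-2}\log^\alpha(2\kappa/(\epsilon q))$ operations and, with probability at least $1-q$, returns strategies of exploitability at most $\epsilon$ for both players. Suppose also that a play of these strategies can be sampled in time $\kappa$. Then Theorem 4.2 holds with $b^5K\log(2/p)$ replaced by $b^{5+\alpha}\kappa K\log^{1+\alpha}(2/p)$, and with $C$ depending on $\alpha$.*

For the episodic games of [6], Adaptive FTRL has $\kappa$ equal to the number of information set–action pairs of a single endgame, times a polynomial in its horizon and branching factor. Choosing the one-node public tree thus recovers its offline guarantee up to logarithms. Each public chance move placed above the endgames removes its number of outcomes from this count, at the cost of the stated overhead.

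## 5 Theoretical Evaluation

We first compare the available guarantees, and then show that neither another algorithm nor a better analysis of MCCR can change the comparison substantially.

### 5.1 Competing Methods

Consider a poker-like game with a bounded number of private hands. It has $n$ public decisions with $A$ options each, interleaved with $r$ public deals with $B$ outcomes each, and it ends with a decision. For fixed $n$ and $r$, the guarantees reach exploitability $\epsilon$ after the following amounts of work. Constants and logarithms are omitted.

| Method | Work |
|---|---|
| MCCR with exact values, by (1) | at least $A^{2n}B^{2r}\epsilon^{-2}$ iterations |
| Balanced FTRL, offline [6] | $A^nB^r\epsilon^{-2}$ trajectories |
| MLCR, by Theorem 4.2 | $A^n\epsilon^{-2}$ operations |

### 5.2 Lower Bounds

The first bound shows that Theorem 4.2 is optimal in $K$ and $T$ up to logarithms, for any fixed $m,d\ge3$. It adapts the standard bandit argument [23].

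**Theorem 5.1 (Optimality).** *For any online algorithm with $T$ operations per match and any $2\le K\le T$, there is a game with parameters $K$, $m=d=3$ and $b=O(\log T)$ in which its exploitability is at least $\frac1{128}\sqrt{K/T}$ with probability at least $1/13$.*

Call an algorithm *trajectory-based* if, before acting at the root, it learns utilities only from simulated plays whose chance outcomes are drawn afresh from their true distribution. Examples are MCCR with sampled values, as implemented in [1], and the self-play solvers of [5, 6].

**Theorem 5.2 (Separation from trajectory sampling).** *Let $b\ge8$. For any trajectory-based algorithm using at most $2^{b/2-1}$ plays, there is a game with parameters $b$, $K=m=3$ and $d=4$ in which its expected exploitability is at least $3/32$.*

In these games, MLCR reaches any constant exploitability in time polynomial in $b$. Both theorems are proved in Appendix C.

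## 6 Conclusion

We have shown that sound online play does not require enumerating the public chance outcomes, and that the $T^{-1/2}$ rate survives up to logarithms. For bounded depth and bounded public states, $\tilde\Theta(K/\epsilon^2)$ operations are necessary and sufficient in the worst case.

The result is theoretical. The factor $(m+d+\log T)^{Cd}$ is prohibitive for games such as Texas hold'em, and we claim no gain over offline solvers in games without public chance. Reducing this factor and finding a practical multilevel resolver are natural directions for future work.

# Appendix

## A The Proof of Theorem 4.2

We establish the guarantees of the individual components and then combine them. All constants hidden in $O(\cdot)$ in this section are absolute.

### A.1 Convex Minimization

*Proof of Lemma 2.1.* Write $|\cdot|$ for the Euclidean norm. Put $r=1/(4n)$, $f^*=\min f$ and $P^*=\{z\in P:f(z)\le f^*+\eta\}$. The polytope $P$ contains a simplex with 0/1 vertices, so its volume is at least $1/n!$. Shrinking $P$ toward a minimizer by the factor $\eta/M$ gives $\mathrm{vol}(P^*)\ge(\eta/M)^n/n!$.

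Call $z\in P$ *good* if $f(z)\le f^*+(1+2r^{-6})\eta$. We use the following criterion:

$$
z^*\in P^*,\quad t\ge r^6,\quad z'=z-t(z^*-z)\in P,\quad f(z')\le f(z)+2\eta
\quad\Longrightarrow\quad z\text{ is good}.\tag{5}
$$

Indeed, $(1+t)z=z'+tz^*$, so convexity gives $f(z)\le f(z^*)+2\eta/t$.

The algorithm maintains an ellipsoid $E$, initially the ball of radius $\sqrt n$ around the origin. Each iteration uses affine coordinates in which $E$ is the unit ball. To *cut along* a unit vector $e$ means to replace $E$ by an ellipsoid containing $\{z\in E:\langle e,z\rangle\le2r\}$ and to start a new iteration. We use the standard shallow-cut ellipsoid [22]. It has center $-e/(2n+2)$, semi-axis $(2n+1)/(2n+2)$ along $e$, and remaining semi-axes $\sqrt{(n^2-1/4)/(n^2-1)}$. Its volume is at most $e^{-1/(8n+8)}\mathrm{vol}(E)$.

An iteration proceeds as follows.

1. If $P$ has a defining inequality $\langle e,z\rangle\le\beta$ with $|e|=1$ and $\beta<r$, cut along $e$. Otherwise $P$ contains the ball of radius $r$ around the origin.
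2. Query the $2n$ points $\pm re_j$, where $(e_j)$ is an orthonormal basis. Let $z$ be the one with the largest answer.
3. If $|z|\le r^2$, stop the algorithm.
4. Take an orthonormal basis $(e'_j)$ of $z^\perp$ and query the points $(1-r^4)z\pm r^2|z|e'_j$. If one has a larger answer than $z$, replace $z$ by it and return to Step 3. Otherwise cut along $e=z/|z|$.

Each replacement multiplies $|z|^2$ by $1-r^4+r^8\le1-r^4/2$. Hence all queries lie in $P$, and an iteration takes $\mathrm{poly}(n)$ operations. We also stop after $O(n^2\log(2nM/\eta))$ cuts, enough to make $\mathrm{vol}(E)<(\eta/M)^n/n!$. We return the queried point with the smallest answer, together with that answer. It suffices to show that some queried point is good.

Suppose none is. We claim that $P^*\subseteq E$ throughout. Cuts in Step 1 clearly preserve this. For a cut in Step 4, suppose that some $z^*\in P^*$ has $\langle e,z^*\rangle>2r$. Then $\tau=\langle e,z^*-z\rangle$ lies in $(r,1]$. Put $t=r^4|z|/\tau\ge r^6$. The point $z'=z-t(z^*-z)$ equals $(1-r^4)z$ plus a vector orthogonal to $z$, of length at most

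$$
t\le r^3|z|\le r^2|z|/\sqrt n.
$$

Thus $z'$ lies in the convex hull of the points just queried. Their answers do not exceed that of $z$, so $f(z')\le f(z)+2\eta$. By (5), $z$ is good, a contradiction. This proves the claim.

By the volume bound, the algorithm must therefore stop in Step 3. Take any $z^*\in P^*$ and $t=r^2$. Then $|z'|\le3r^2\le r/\sqrt n$, so $z'$ lies in the convex hull of the points from Step 2. Their answers do not exceed that of $z$ either, and (5) again gives a contradiction. ∎

We apply the lemma to cubes, to sets of local plans, and to their products. Consider a block or a node of $\mathcal T^*$. The local plans with a fixed range are an affine image of those with range $\mathbf 1$. The latter form a full-dimensional 0/1 polytope of dimension at most $m$, once we delete the entry coordinates and the last action of each information set. We add dummy coordinates so that always $n=2m$.

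The lemma can also be nested, with the inner optimal value serving as the answer to an outer query. Two nested levels with $M=O(m)$ reach accuracy $\epsilon$ using $\mathrm{poly}(m,\log(1/\epsilon))$ queries of tolerance $\epsilon/m^{O(1)}$.

### A.2 Properties of Values

*Proof of Lemma 3.2.* Fix $\sigma_2$ and $y$. Player 1 can optimize separately below each of his entry sequences, so $\max_{\sigma_1}U_S$ is linear in $x$. By the minimax theorem, $V_S$ is the minimum of these linear functions. It is therefore concave and homogeneous in $x$. The argument for $y$ is symmetric.

For (3), fix $\xi$. The right-hand side of (2) is affine in Player 1's plans in the children and linear in Player 2's plan. By the minimax theorem, we may let Player 2 choose his whole plan first. For each fixed $\zeta$, the remaining problem separates over the children, and child $S'$ contributes $w_{S'}V_{S'}(\xi_{S'},\zeta_{S'})$. ∎

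At a public move with many actions, the problem (3) has high dimension. The following dual form keeps the cost linear in the number of actions.

**Lemma A.1 (Values of public moves).** *Let $S$ be a public move of Player 1 with $k$ information sets. Index his ranges at the children by these information sets, and let $x(I)$ be the weight of the entry sequence of $I$. Then*

$$
V_S(x,y)=\min_{\lambda\in[0,1]^k}\Big[\langle\lambda,x\rangle+m\max_a\max_{z\in[0,1]^k}\big(V_{Sa}(z,y)-\langle\lambda,z\rangle\big)\Big].\tag{6}
$$

*Similarly, at a public move of Player 2,*

$$
V_S(x,y)=\max_{\lambda\in[0,1]^k}\Big[\langle\lambda,y\rangle-m\max_a\max_{z\in[0,1]^k}\big(\langle\lambda,z\rangle-V_{Sa}(x,z)\big)\Big].\tag{7}
$$

*Proof.* Here $w_{Sa}=1$ and $\ell_S=0$. By (3), $V_S(x,y)$ is the maximum of $\sum_aV_{Sa}(z_a,y)$ over $z_a\ge0$ with $\sum_az_a=x$. Let $F(\lambda)\ge0$ be the double maximum in (6). Homogeneity gives

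$$
V_{Sa}(z_a,y)\le\langle\lambda,z_a\rangle+\|z_a\|F(\lambda).
$$

Since $\sum_a\|z_a\|\le\sum_Ix(I)\le m$, summing over $a$ proves "$\le$" in (6).

Conversely, let $\sigma_2^*$ be optimal for $V_S(x,y)$ and set

$$
\lambda(I)=\max_{\sigma_1}\sum_{h\in I}\frac{\pi_c(h)}{\mu(S)}\,y(s_2(h))\,u^{(\sigma_1,\sigma_2^*)}(h)\in[0,1].
$$

By perfect recall, one strategy attains all these maxima, so $\langle\lambda,x\rangle=V_S(x,y)$. Playing $\sigma_2^*$ after $a$ shows that $V_{Sa}(z,y)\le\langle\lambda,z\rangle$ for all $a$ and $z$. Hence $F(\lambda)=0$, which proves (6). Exchanging the players, maxima with minima, and the directions of the inequalities proves (7). ∎

### A.3 Resolving

*Proof of Lemma 3.4.* If $x=0$, then $v\le0$, and any strategy with zero targets satisfies the claim. Otherwise, divide $x$ and $v$ by $\|x\|$, and multiply the resulting plan and targets by $\|x\|$ at the end. We may thus assume $\|x\|=1$. Attainability gives $v\le\mathbf 1$.

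For a local plan $\xi$ with range $x$ and vectors $g_{S'}\in[0,1]^{Q_2(S')}$, define

$$
D_0=\max_{y,\zeta}\Big[\langle v,y\rangle-\ell_S(\xi,\zeta)-\sum_{S'}w_{S'}\langle g_{S'},\zeta_{S'}\rangle\Big],\qquad
D_{S'}=\max_{y'}\big[\langle g_{S'},y'\rangle-V_{S'}(\xi_{S'},y')\big].
$$

Here $y$ and $y'$ run over all ranges, and $\zeta$ over the local plans with range $y$. These functions are nonnegative, and by Lemma 3.2 they are convex in $(\xi,g)$. Their sum $\Phi=D_0+\sum_{S'}D_{S'}$ takes values in $[0,2m]$.

We claim that $\min\Phi=0$. Attainability says that

$$
\min_{y,\sigma_2}\max_{\sigma_1}\big[U_S(x,y;\sigma)-\langle v,y\rangle\big]\ge0.
$$

The bracket is affine in each player's plan, and $y$ is part of Player 2's plan. The minimax theorem therefore gives a single $\sigma_1$ such that

$$
U_S(x,y;\sigma_1,\sigma_2)\ge\langle v,y\rangle\quad\text{for all }y,\sigma_2.\tag{8}
$$

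Let $\xi$ be its local plan. Player 2 can optimize separately below each entry sequence, so $\min_{\sigma_2}U_{S'}(\xi_{S'},y';\sigma_1,\sigma_2)=\langle g_{S'},y'\rangle$ for some vector $g_{S'}$ with entries in $[0,1]$. This minimum is at most $V_{S'}(\xi_{S'},y')$, so $D_{S'}=0$. Extend any $\zeta$ by the minimizing strategies in the children. Then (2) and (8) give $D_0=0$, which proves the claim.

The term $D_0$ is computed exactly by backward induction over Player 2's information sets in $R(S)$. Each of the at most $m$ terms $D_{S'}$ is the maximum of a concave function on a cube. Nested use of Lemma 2.1 thus finds $(\xi,g)$ with $\Phi\le\gamma$ within the stated resources. We return a strategy with local plan $\xi$ and the targets $v_{S'}=g_{S'}-\gamma\mathbf 1$.

By homogeneity, $D_{S'}\le\gamma$ implies

$$
\langle g_{S'},y'\rangle-V_{S'}(\xi_{S'},y')\le\gamma\|y'\|\le\gamma\langle\mathbf 1,y'\rangle,
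$$

so $v_{S'}$ is attainable. Similarly, the bracket defining $D_0$ is at most $\gamma\|y\|$. Replacing each $g_{S'}$ by $v_{S'}$ increases it by $\gamma\sum_{S'}w_{S'}\langle\mathbf 1,\zeta_{S'}\rangle\le m^2\gamma\|y\|$. This gives (4). ∎

*Proof of Theorem 3.5.* By induction from the root, every $v_S$ is attainable, so (4) holds at every node. Fix $\sigma_2$, and let $y_S$ be the vector of Player 2's reach probabilities at $S$. By construction, $x_S$ is that of Player 1.

Multiply (4) by $\mu(S)$ and sum over $S\in\mathcal T^*$. The local parts partition $\mathcal H$, so the terms $\mu(S)\ell_S$ add up to $u(\sigma)$. The targets of all nodes except the root cancel. Therefore

$$
u(\sigma)\ge v_{\rm root}-2m^2\gamma\sum_S\mu(S)\|x_S\|\|y_S\|\ge u^*-2\gamma-2m^2\gamma\sum_S\omega(S),
$$

where $\omega(S)=\prod_{i\in\{1,2,c\}}\sum_{h\in S}\pi_i(h)$.

At a public move of $i$, the $i$-th factor of $\omega(S)$ is divided among the children and the other two do not increase. Hence $\sum_{S'}\omega(S')\le\omega(S)$. At a block, we have $\omega(S')\le|S'|^3\omega(S)$, so $\sum_{S'}\omega(S')\le m^3\omega(S)$.

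Let $k(S)\le d$ be the number of blocks strictly above $S$. By induction on the level, the numbers $\omega(S)m^{-3k(S)}$ sum to at most 1 on each level of $\mathcal T^*$. There are at most $db$ levels, so $\sum_S\omega(S)\le db\,m^{3d}$. The theorem follows. ∎

### A.4 Multilevel Value Estimation

*Proof of Lemma 4.1.* A node of $\mathcal T^*$ inside a split move is equivalent to a public move over an interval of actions, followed by the original subtrees. This tree has parameters at most $m,d,b,K$. It therefore suffices to work with unsplit moves.

We construct a procedure $\mathrm{Est}(S,x,y,\epsilon)$ whose mean squared error for $V_S(x,y)$ is at most $\epsilon^2$. Each call uses fresh randomness and clips its output to $[0,1]$, which cannot increase the error. By Markov's inequality, a call with accuracy $\eta/2$ is within $\eta$ with probability at least $3/4$. The median of $O(\log(1/q))$ such calls is then within $\eta$ with probability at least $1-q$. We use medians inside the recursion and once more for the final answer.

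*Blocks and public moves of the players.* Apply Lemma 2.1 in nested form to (3), (6) or (7). In (6) and (7), solve the inner problem separately for each action and take the largest result, which does not increase the error. By Lemma 3.2, all these problems are convex minimizations or concave maximizations, and their objectives vary by $O(m)$.

This computes $V_S(x,y)$ within $\epsilon/2$ from $\mathrm{poly}(m,\log(1/\epsilon))$ queries to each child, with tolerance $\epsilon/m^{O(1)}$. A leaf needs no queries. There are at most $K$ children, so medians of $O(\log(mK/\epsilon))$ recursive calls make all answers accurate except with probability $\epsilon^2/2$. The mean squared error is at most $\epsilon^2/4+\epsilon^2/2$.

*Public chance moves.* Here $\sum_aw_{Sa}=1$, and (3) reads $V_S(x,y)=\sum_aw_{Sa}V_{Sa}(x,y)$, with the ranges restricted to each child. An action can be sampled from $(w_{Sa})_a$ by bisection in time $O(mb)$.

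For a sampled $a$, put $Y_0=0$ and $Y_j=\mathrm{Est}(Sa,x,y,2^{-j})$ for $j\ge1$. For every $j\ge0$, the root mean squared distance between $Y_j$ and $V_{Sa}(x,y)$ is at most $2^{-j}$. If $Y_j$ and $Y_{j-1}$ use the same $a$, the triangle inequality gives

$$
\mathbb E(Y_j-Y_{j-1})^2\le9\cdot4^{-j}.
$$

Let $J=\lceil\log(2/\epsilon)\rceil$ and $n_j=\lceil18J4^{-j}\epsilon^{-2}\rceil$. For each $j=1,\dots,J$, average $n_j$ independent copies of $Y_j-Y_{j-1}$, each with its own sampled action. Return the sum of these averages.

The expectation of the sum telescopes to $\mathbb EY_J$, which is within $2^{-J}\le\epsilon/2$ of $V_S(x,y)$. Its variance is at most $\sum_j9\cdot4^{-j}/n_j\le\epsilon^2/2$. The mean squared error is again at most $\epsilon^2$.

*Running time.* Let $\epsilon_0$ be the accuracy of the outermost call and $L=m+d+\log(K/\epsilon_0)$. Each level of recursion divides the accuracy by at most $m^{O(1)}$. Hence every accuracy $\epsilon$ that occurs satisfies $\log(mK/\epsilon)=O(L^2)$.

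We show by induction on $k$ that a call at a node whose subtree has at most $k$ levels costs at most $bK(S)L^{C_0k}\epsilon^{-2}$, for an absolute constant $C_0$.

In the first case, the call performs $K(S)L^{O(1)}$ operations itself. It also makes $L^{O(1)}$ calls to each child, with accuracy $\epsilon/m^{O(1)}$. Since $\sum_{S'}K(S')\le K(S)$, the claim follows for large enough $C_0$. This includes the leaves.

At a chance move, every child has $K(Sa)\le K(S)$. Since $4^J\le16\epsilon^{-2}$, the recursive calls cost at most

$$
bK(S)L^{C_0(k-1)}\sum_{j=1}^J2n_j4^j=bK(S)L^{C_0(k-1)}\cdot O(J^2\epsilon^{-2}).
$$

Sampling adds $O(mbJ\epsilon^{-2})$ operations. As $J=O(L^2)$, this completes the induction. ∎

### A.5 Multilevel Continual Resolving

*Proof of Theorem 4.2.* Let $\epsilon\in(0,1)$ and set

$$
\gamma=\frac{\epsilon}{4db\,m^{3d+2}},\qquad L=m+d+\log(bK/\epsilon).
$$

Then $\log(1/\gamma)=O(L^2)$, so each call of Resolve makes at most $n_0=L^{O(1)}$ queries and performs $L^{O(1)}$ other operations.

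The tree $\mathcal T^*$ has at most $m^{db}$ nodes. Answer each query using Lemma 4.1 with $q=p/(n_0m^{db}+1)$. Each answer uses fresh randomness, so its failure probability is at most $q$ conditionally on the earlier answers. By the union bound, with probability at least $1-p$ all answers in the entire tree and in pre-play are accurate. In that event, Theorem 3.5 gives $\mathrm{expl}_1(\sigma_1)\le\epsilon$.

A match resolves at most $db$ nodes and makes at most $db\,n_0+1$ queries. Moreover,

$$
\gamma^{-2}\le b^2L^{O(d)}\epsilon^{-2},\qquad\log(1/q)\le bL^{O(1)}\log(2/p).
$$

Whether or not the answers are accurate, a match therefore takes at most

$$
b^5K\,L^{C_1d}\,\epsilon^{-2}\log(2/p)\tag{9}
$$

operations, for an absolute constant $C_1$.

Finally, take $C=C_1/2$ and $\epsilon=(m+d+\log T)^{Cd}\sqrt{b^5K\log(2/p)/T}$. If $\epsilon\ge1$, any strategy satisfies the bound and no computation is needed. Otherwise $K\le T$ and $bK/\epsilon\le\sqrt{KT}\le T$. Hence $L\le m+d+\log T$, and (9) is at most $T$. ∎

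## B The Proof of Theorem 4.3

Appendix A uses the interior of a leaf $S$ only to implement Est and to obtain (4). We supply both using the endgame solver.

*Estimation.* Take the endgame without stopping in which a terminal history $z$ below $h\in S$ pays $x(s_1(h))\,y(s_2(h))\,u(z)$. Its value is $V_S(x,y)$. Solve it with accuracy $\epsilon/2$ and failure probability $\epsilon^2/4$, and average the utilities of $\lceil\epsilon^{-2}\rceil$ plays of the result. The solver's error, its failure and the sampling variance each contribute at most $\epsilon^2/4$ to the mean squared error. The induction in A.4 now applies with $K(S)=\kappa$ at the leaves, which multiplies $K$ by $\kappa$.

*Resolving.* As before, assume $\|x\|=1$. Since $U_S$ is nonnegative and linear in $y$, inequality (8) also holds for the positive part $v^+$ of $v$. Let $\rho(s)$ be the probability that the initial draw has $s_2(h)=s$. Attainability gives $v^+(s)\le\rho(s)$.

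We use the gadget of [3], in which stopping at $s$ pays $v^+(s)/\rho(s)$ and a terminal history $z$ below $h$ pays $x(s_1(h))\,u(z)$. If Player 2 continues with probabilities $y$, Player 1 receives

$$
U_S(x,y;\sigma)+\langle v^+,\mathbf 1-y\rangle.
$$

By (8), the value of this game is at least $\langle v^+,\mathbf 1\rangle$. A strategy of exploitability at most $\gamma$ therefore satisfies $U_S(x,y;\sigma)\ge\langle v,y\rangle-\gamma$ for all ranges $y$ and all $\sigma_2$. By homogeneity, the error is at most $\gamma\|y\|$, which implies (4).

We run the solver with the $\gamma$ and $q$ from A.5, counting the run as one query in the union bound. A match resolves at most one leaf. This costs $b^{2+\alpha}\kappa L^{O(d+\alpha)}\epsilon^{-2}\log^\alpha(2/p)$ operations, where $L$ is now defined with $\kappa K$ in place of $K$. Adding this cost to (9), also with $\kappa K$ in place of $K$, and choosing $\epsilon$ as in A.5 completes the proof. ∎

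## C The Proofs of the Lower Bounds

### C.1 Optimality

*Proof of Theorem 5.1.* Put $\theta=\frac18\sqrt{K/T}$ and $B=\lceil8\theta^{-2}\ln(32K)\rceil$. Player 1 chooses $a\in\{1,\dots,K\}$. Chance then publicly draws a uniform $j\in\{1,\dots,B\}$, and the game ends with utility $u(a,j)$. This game has the stated parameters.

Choose $a^*$ uniformly. Let the utilities be independent bits, with mean $\frac12+\theta$ for $a=a^*$ and mean $\frac12$ otherwise. Write $\mathbb P_a$ for the law of the algorithm's run given $a^*=a$, and $\mathbb P_0$ for its law when all bits are fair. Let $n_a$ be the expected number of distinct utilities $u(a,\cdot)$ read under $\mathbb P_0$, so that $\sum_an_a\le T$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-\tfrac12n_a\ln(1-4\theta^2)\le4\theta^2n_a.
$$

By Pinsker's and Jensen's inequalities,

$$
\mathbb E\,\sigma_1(a^*)\le\frac1K\sum_a\Big(\mathbb E_0\,\sigma_1(a)+\theta\sqrt{2n_a}\Big)\le\frac1K+\theta\sqrt{2T/K}\le\frac34.
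$$

By Markov's inequality, $\sigma_1(a^*)\le7/8$ with probability at least $1/7$.

By Hoeffding's inequality, all $K$ averages $\frac1B\sum_ju(a,j)$ are within $\theta/4$ of their means, except with probability $2Ke^{-B\theta^2/8}\le1/16$. In that event, $a^*$ is better than every other action by at least $\theta/2$. The exploitability is thus at least $\theta/16$ with probability at least $1/7-1/16>1/13$. Some fixed choice of the utilities has the same property. ∎

### C.2 Separation from Trajectory Sampling

*Proof of Theorem 5.2.* Let $B=2^b$. Player 1 either stops and receives $3/4$, or continues. If he continues, chance publicly draws a uniform $j\in\{1,\dots,B\}$, and he chooses $a\in\{0,1\}$. Let $\beta_1,\dots,\beta_B$ be independent fair bits with average $\bar\beta$. The utility is $\beta_j$ in the random game $G_0$ and $\beta_j\oplus a$ in the random game $G_1$. Let $q_i$ be the expected probability that the algorithm continues in $G_i$.

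Among at most $\sqrt B/2$ simulated plays, some outcome $j$ repeats with probability at most $1/8$. Until a repetition occurs, each utility observed after continuing is a fresh fair bit in both games. The two runs can therefore be coupled until then, which gives $|q_0-q_1|\le1/8$.

The value of $G_1$ is 1, so the expected exploitability there is at least $(1-q_1)/4$. The value of $G_0$ is at least $3/4$, while continuing yields $\bar\beta$. The expected exploitability there is at least

$$
\frac{q_0}4-\mathbb E\left|\bar\beta-\tfrac12\right|\ge\frac{q_0}4-\frac1{2\sqrt B}\ge\frac{q_0}4-\frac1{32}.
$$

The two expectations sum to at least $\frac14-\frac1{32}-\frac1{32}=\frac3{16}$. One of them is at least $3/32$, and the same then holds for some fixed choice of the bits. ∎
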